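# OBJECTIVE FUNCTIONS THAT ADMIT A PRIMAL APPROACH TO THE INDEPENDENT ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

### Abstract

We determine all objective functions for which Fujishige's negative-cycle characterization of optimal independent assignments holds on every instance. They are the functions satisfying two order conditions, one on pairs and one on triples of disjoint exchanges. The first condition alone suffices if neither matroid has an $M(K_4)$ minor, or if the function has no ties. We also give a version for valuated matroids. We obtain polynomial algorithms in two cases: separable objectives with arbitrary matroids, and additive weights with one forbidden group label when the matroids have no $M(K_4)$ minor.

## 1. Introduction

The independent assignment problem of M. Iri and N. Tomizawa [7] asks for a cheapest matching, of maximum or prescribed size, whose end-vertices are independent in two given matroids. S. Fujishige [4, Theorem 5.1] proved that such a matching has minimum total weight exactly when its auxiliary graph has no negative directed cycle. He also showed that a negative cycle with the fewest arcs can be cancelled without losing independence. This carries the primal method of M. Klein [8] over to matroids.

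Several extensions are known. U. Zimmermann [15] treats weights in ordered algebraic structures, and K. Murota [11] proved the criterion for valuated matroids. F. Hörsch, A. Imolay, R. Mizutani, T. Oki and T. Schwarcz [6] obtained a counterpart for avoiding one label in an abelian group without elements of order two. In each case the value of a cycle is computed by an algebraic operation. Purely ordinal conditions have been studied on the cube [5] and for single exchanges, as in one matroid [12].

We shall let the objective be an arbitrary function $f$ on the arc sets of the prescribed size, and call a cycle negative if exchanging along it decreases $f$. Consider two conditions.

- (C1) If neither of two disjoint exchanges is an improvement, then their union is not.
- (C2) If none of the pairwise unions of three disjoint exchanges is an improvement, then the union of all three is not.

Theorems 5.1 and 5.2 show that the criterion holds for $f$ on all instances if and only if $f$ satisfies (C1) and (C2). It holds on all instances without an $M(K_4)$ minor if and only if $f$ satisfies (C1). In particular, for a function without ties, Klein's criterion on all ordinary instances implies Fujishige's criterion for all matroids.

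Theorem 5.1 contains the criteria of [4] and [6], and its valuated version, Theorem 5.3, contains that of [11]. It also covers functions for which no additive weight reproduces even the comparisons with one fixed matching.

The usual proofs superpose two cycles on the same vertices, decompose the result, and add up the lengths of the pieces; see [14, Section 41.3] and [6]. We borrow the superposition, but have no lengths to add. The new step is Lemma 5.1, which uses (C1) alone to show that the matroid arcs of a minimal negative cycle can be rematched in at most one other way on each side.

Section 6 gives the two polynomial algorithms. We do not claim a polynomial algorithm for every function satisfying (C1) and (C2).

## 2. Definitions and Preliminary Lemmas

For matroid terminology we refer to [13]. The cycle matroid of the complete graph on four vertices is denoted by $M(K_4)$. We write $\oplus$ for symmetric difference and $\chi_X$ for the incidence vector of $X$. All cycles in directed graphs are directed and elementary.

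Let $I$ be independent in a matroid $M$. For $X\subseteq I$ and a set $Y$ disjoint from $I$, the *exchange graph* of $(X,Y)$ joins $x\in X$ to $y\in Y$ when $I-x+y$ is independent.

**Lemma 2.1** (Brualdi [2]): If $I$ and $I'$ are independent and $|I|=|I'|$, then the exchange graph of $(I-I',I'-I)$ has a perfect matching.

Part (i) of the next lemma is well known [4,10]. Part (ii) uses the familiar reduction of a wheel to a smaller wheel.

**Lemma 2.2**: Let $|X|=|Y|$.

(i) If the exchange graph of $(X,Y)$ has exactly one perfect matching, then $(I-X)\cup Y$ is independent.

(ii) If it has exactly two, and they differ along a cycle of length at least six, then $(I-X)\cup Y$ is independent or $M$ has an $M(K_4)$ minor.

(Proof) Truncate $M$ to rank $|I|$, contract $I-X$, and restrict to $X\cup Y$. The resulting matroid $N$ has $X$ as a base. The fundamental circuit of $y\in Y$ consists of $y$ and its neighbours in the exchange graph. Suppose that $Y$ is dependent in $N$.

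Let $xy$ be an edge of a perfect matching. If $y$ has degree one, it is parallel to $x$, and we pass to $N/x\backslash y$. If $x$ has degree one, then $X-x$ spans $Y-y$ but not $y$, and we pass to $N\backslash\{x,y\}$. Either operation deletes $x,y$ from the exchange graph and leaves $Y-y$ dependent.

Fix a perfect matching $\{x_iy_i\}$, and draw an arc $i\to j$ when $i\ne j$ and $x_iy_j$ is an edge. This directed graph has no cycle in case (i), and exactly one in case (ii). Unless it is empty or consists of that cycle alone, it has a source or a sink, so one of the operations applies. In case (i) we end with a dependent empty set, which is absurd.

In case (ii) we end with fundamental circuits $\{x_i,y_i,x_{i+1}\}$, indexed modulo some $k\ge3$. If $k\ge4$, pass to $N/y_k\backslash x_k$, in which $X-x_k$ is a base and $Y-y_k$ is dependent. The fundamental circuits of $y_1,\dots,y_{k-2}$ are unchanged. By strong circuit elimination, that of $y_{k-1}$ becomes $\{x_{k-1},y_{k-1},x_1\}$. We thus reach $k=3$.

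Now $N$ is simple of rank three, and the three fundamental circuits and $Y$ are four collinear triples. A further collinear triple would put all six points on one line. Hence $N=M(K_4)$.

Finally, $N$ is a truncation of a six-element minor $N'$ of $M$. The four triples are circuits of $N'$ as well, so $X$ spans $N'$. Thus $N'=N$. Q.E.D.

A *packing* in a directed graph is a possibly empty union of vertex-disjoint cycles. Its vertex set is written $V(K)$. A packing is a *factor* if it covers all vertices, and is *proper* otherwise.

**Lemma 2.3**: A multiset of arcs in which every vertex has equal in-degree and out-degree, at most two, is the sum of two packings.

(Proof) Add dummy loops until every in-degree and out-degree is two. The bipartite multigraph of tails and heads is 2-regular, so it splits into two perfect matchings. Remove the dummy loops from them. Q.E.D.

## 3. Formulation of the Problem

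Fix a finite set $E$, a positive integer $r$, and a real function $f$ on the $r$-subsets of $E$.

An *instance* consists of a bipartite graph $G(V_1,V_2;A)$ with $A\subseteq E$, and matroids $M_i(V_i,F_i)$ for $i=1,2$. Arcs run from $V_1$ to $V_2$, and parallel arcs are allowed. The instance is *ordinary* if both matroids are free.

Let $\partial_iB$ denote the set of ends of $B\subseteq A$ in $V_i$. An *$r$-independent matching* is a matching $B$ of size $r$ with $\partial_iB\in F_i$ for $i=1,2$. It is *optimal* if it minimizes $f$ among all $r$-independent matchings.

An *exchange* for an $r$-set $X$ is a nonempty set $U\subseteq E$ with $|U\cap X|=|U-X|$. The following conditions are required for every $r$-set $X$ and all pairwise disjoint exchanges for $X$.

**(C1)** If $f(X\oplus U_i)\ge f(X)$ for $i=1,2$, then $f(X\oplus U_1\oplus U_2)\ge f(X)$.

**(C2)** If $f(X\oplus U_i\oplus U_j)\ge f(X)$ for $1\le i<j\le3$, then $f(X\oplus U_1\oplus U_2\oplus U_3)\ge f(X)$.

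By induction, (C1) extends to any number of disjoint exchanges. Taking $U_1=P\oplus R$ and $U_2=P\oplus S$, we see that it is equivalent to

$$(3.1)\qquad \chi_P+\chi_Q=\chi_R+\chi_S,\quad f(Q)<f(P)\quad\Longrightarrow\quad \min\{f(R),f(S)\}<f(P).$$

**Lemma 3.1**: If (C1) holds and (C2) fails at $X,U_1,U_2,U_3$, then

$$(3.2)\qquad f(X\oplus U_1)=f(X\oplus U_2)<f(X)\le f(X\oplus U_1\oplus U_2).$$

In particular, (C1) implies (C2) if $f$ is injective, or if the union of two disjoint improving exchanges is always improving.

(Proof) Condition (C1), applied to $U_i$ and the union of the other two exchanges, gives $f(X\oplus U_i)<f(X)$. The equality follows from (3.1) with $\{P,Q\}=\{X\oplus U_1,X\oplus U_2\}$, $R=X$ and $S=X\oplus U_1\oplus U_2$. Q.E.D.

**Example 1**: Additive weights satisfy both conditions. So does a ratio of additive functions with positive denominator.

**Example 2**: A function on all subsets of $E$ is *separable* if

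$$f(X)\le f(Y)\iff f(X\cup Z)\le f(Y\cup Z)\qquad\text{whenever } Z\cap(X\cup Y)=\emptyset.$$

The sign of the change caused by $U$ then depends only on $U\cap X$ and $U-X$. This gives (C1), and Lemma 3.1 gives (C2). Already on five elements, the order defined by such a function need not come from additive weights [9].

**Example 3**: Let $\psi$ map $E$ to an abelian group, let $\psi(X)=\sum_{a\in X}\psi(a)$, and fix a label $\gamma$. Put $f(X)=1$ if $\psi(X)=\gamma$, and $f(X)=0$ otherwise. Then (3.1) holds. Condition (C2) can fail only if three label changes satisfy $\delta_i+\delta_j=0$ for $i\ne j$ and have nonzero sum. This requires an element of order two.

**Example 4**: Let $E=\{(i,j,a,b)\mid 1\le i<j\le k,\ a,b\in\{0,1\}\}$ and $r=\binom k2$. Let $\mathcal T$ consist of the $2^k$ sets $\{(i,j,x_i,x_j)\mid i<j\}$ with $x\in\{0,1\}^k$.

These sets are the zero-one solutions of integer linear equations: one element is chosen for each pair, and pairs with a common index agree on its bit. Adding the equations with rapidly growing multipliers gives integer weights $w$ and an integer $\beta$ with $\mathcal T=\{X\mid w(X)=\beta\}$.

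Within $\mathcal T$, the equation in (3.1) forces $\{P,Q\}=\{R,S\}$. To see this, inspect the pairs containing an index at which $P$ and $Q$ differ.

Let $f=w$ outside $\mathcal T$, and give $f$ arbitrary values in $(\beta-1,\beta+1)$ on $\mathcal T$. In (3.1), either $w(Q)<w(P)$, or $P,Q\in\mathcal T$. In both cases one of $R,S$ has smaller weight than $P$, unless $\{R,S\}=\{P,Q\}$. So (C1) holds. Also (3.2) would put four distinct sets satisfying that equation in $\mathcal T$, so (C2) holds.

For fixed $X_0\in\mathcal T$ we obtain $2^{2^k-1}$ different families $\{X\mid f(X)<f(X_0)\}$. Only $2^{O(|E|^2)}$ families are defined by a linear inequality. Thus, for large $k$, most of these comparisons with $X_0$ have no additive description.

## 4. Auxiliary Graph and Its Negative Cycles

Let $B$ be an $r$-independent matching. The auxiliary graph $\bar G_B$ has vertex set $V_1\cup V_2$. Its arcs are those of $A-B$, the reversals of those of $B$, and

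$$(4.1)\qquad A_1=\{(u,v)\mid u\in\partial_1B,\ v\in V_1-\partial_1B,\ \partial_1B-u+v\in F_1\},$$

$$(4.2)\qquad A_2=\{(v,u)\mid u\in\partial_2B,\ v\in V_2-\partial_2B,\ \partial_2B-u+v\in F_2\}.$$

For a set $L$ of auxiliary arcs, let $U(L)$ consist of the arcs of $A$ occurring in $L$, forwards or reversed. We abbreviate $B\oplus U(L)$ to $B\oplus L$.

A cycle $L$ crosses between $V_1$ and $V_2$ equally often in both directions, so $U(L)$ is an exchange for $B$. At each vertex covered by $B$, the cycle must use the reversed arc of $B$. Hence $B\oplus L$ is a matching. Its ends in $V_i$ are obtained from $\partial_iB$ by making the replacements indicated by the arcs of $L\cap A_i$.

We call $L$ *negative* if $f(B\oplus L)<f(B)$. A negative cycle is *minimal* if no negative cycle has a properly smaller vertex set. A negative cycle with the fewest arcs is minimal.

In [4], the arcs of $A_i$ whose end $v$ is outside the closure of $\partial_iB$ are routed through an extra vertex. Under (C1), this does not affect the existence of a negative cycle. Indeed, a cycle with two such arcs on one side splits into two disjoint cycles when their heads are interchanged, and one of these is negative if the original was.

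**Lemma 4.1** ([4]): For every $r$-independent matching $B'$, there are vertex-disjoint cycles $L_1,\dots,L_q$ of $\bar G_B$ with $B\oplus B'=U(L_1)\cup\dots\cup U(L_q)$.

(Proof) Take $B'-B$, the reversals of $B-B'$, and perfect matchings in $A_1$ and $A_2$ supplied by Lemma 2.1. Every vertex met by these arcs has one entering and one leaving arc. Q.E.D.

## 5. A Fundamental Theorem

We begin with a lemma on directed graphs. The common arcs of two distinct Hamiltonian cycles $H,H'$ form disjoint paths, which we call their *blocks*. A vertex on no common arc is also a block. We say that $H,H'$ form an *odd ring* if they have an odd number of blocks, at least three, and visit the blocks in opposite cyclic orders.

In an odd ring, any two consecutive blocks form a cycle. Pairing consecutive blocks therefore shows:

$$(5.1)\qquad\text{the complement of each block is the vertex set of a proper packing.}$$

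**Lemma 5.1**: Let $D$ be a directed graph on $W$, with loops allowed but without parallel arcs. Let $g$ be a real function on the subsets of $W$ satisfying (3.1). Suppose that $g(W)<g(\emptyset)$, and that $g(V(C))\ge g(\emptyset)$ for every non-Hamiltonian cycle $C$. Then $D$ has at most two factors. If it has two, they are Hamiltonian cycles forming an odd ring.

(Proof) By (3.1) with $P=\emptyset$, the sets of value at least $g(\emptyset)$ are closed under disjoint union. Hence every factor is a Hamiltonian cycle, and

$$(5.2)\qquad g(W-V(K))<g(\emptyset)\le g(V(K))\qquad\text{for every proper packing }K.$$

We may restrict $D$ to the union of two or more distinct factors and contract the paths common to all of them. The hypotheses remain true when $g$ is evaluated on unions of the contracted paths.

*Step 1: any two distinct factors $H,H'$ form an odd ring.*

Restrict to $H\cup H'$ and contract the blocks. Then $H,H'$ are arc-disjoint Hamiltonian cycles on $k$ vertices. We have $k\ge3$, since one or two blocks can be joined cyclically in only one way.

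Call a proper packing *long* if it contains a cycle with at least three arcs. Suppose that a long packing exists, and choose one, $K$, with $g(V(K))$ least. Let $Z$ be a cycle of $K$ with at least three arcs. By symmetry, at least two of them belong to $H'$.

Number the vertices $0,1,\dots,k-1$ along $H$, with $0\notin V(K)$. Then $Z$ has an arc $e=(u,v)$ with $v\ge u+2$. Otherwise, starting at its least vertex, $Z$ would advance by single steps and then return to its start, and so would have only one arc outside $H$. Note that $e\in H'$ and $u>0$.

Let $\Sigma$ be the path $u,u+1,\dots,v$ of $H$, and form the multisets

$$C=H-\Sigma+e,\qquad J=K-e+\Sigma.$$

The cycle $C$ contains $0,u,v$ and misses $u+1$, so it is long. By Lemma 2.3, $J=K_1+K_2$ for two packings. Both are proper, because they miss $0$.

At least one of $K_1,K_2$ is long. If all their cycles had two arcs, the reversal of every arc of $\Sigma$ would be present, and would belong to $H'$. These reversals and $e$ would form a cycle of $H'$ missing $0$, which is impossible. Let $K_1$ be long.

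Counting out-degrees in $H+K=C+K_1+K_2$ gives

$$\chi_{V(K)}+\chi_{W-V(K_2)}=\chi_{V(C)}+\chi_{V(K_1)}.$$

By (5.2), $g(W-V(K_2))<g(V(K))$. So (3.1) shows that $C$ or $K_1$ has a smaller value than $K$. This contradicts the choice of $K$, and hence there is no long packing.

Each arc $(u,v)$ of $H'$, together with the path of $H$ from $v$ to $u$, is a non-Hamiltonian cycle. This cycle must have two arcs, so $H'$ is the reversal of $H$. Finally, $k$ is odd, since otherwise these two-arc cycles would contain a non-Hamiltonian factor.

*Step 2: there are no three distinct factors $H_1,H_2,H_3$.*

Suppose there are. Restrict to their union and contract the paths common to all three. Say that an arc has *type $ij$* if it belongs to both $H_i$ and $H_j$. Each arc now has at most one type.

Any two typed arcs lie in a common factor, so they have different tails and different heads. The typed arcs therefore divide the vertices into paths, cycles and isolated vertices, which we call *components*. The blocks of the pair $ij$ are the maximal paths of type $ij$, possibly single vertices.

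Say that a pair $ij$ *separates* three vertices if they lie in three different blocks of that pair. By Step 1, this happens exactly when they occur in opposite cyclic orders on $H_i$ and $H_j$. Three vertices have only two cyclic orders, so

$$(5.3)\qquad\text{any three vertices are separated by no pair or by exactly two pairs.}$$

In particular, there are at most two components.

We claim that some component contains two types. Suppose not. If at most one type occurs, some pair has at most two blocks, contrary to Step 1. Otherwise the components are two paths of different types, with $p$ and $q$ vertices. The three pairs then have $p+1$, $q+1$ and $p+q$ blocks. These numbers cannot all be odd, and the claim follows.

After renumbering, we thus have arcs $(x,y)$ of type $12$ and $(y,z)$ of type $13$. The three vertices are distinct, since both arcs lie on $H_1$. Neither $12$ nor $13$ separates them, so by (5.3) neither does $23$. No arc of type $23$ meets $y$ or leaves $x$. Hence there is a path of type $23$ from $z$ to $x$.

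Let $(z,z')$ be its first arc. The same argument, applied to $(y,z)$ and $(z,z')$, gives a path of type $12$ from $z'$ to $y$. If $z'\ne x$, two typed arcs would leave $z'$. So $z'=x$, and $\Delta=\{x,y,z\}$ carries a directed triangle with one arc of each type.

Every nonempty proper subset of $\Delta$ is now a block of some pair. Also $W_0=W-\Delta$ is nonempty, since each pair has at least three blocks. By (5.1) and (5.2), the six sets $W_0\cup S$ with $\emptyset\ne S\subsetneq\Delta$ have values at least $g(\emptyset)$. Both $W$ and $W_0$ have values below $g(\emptyset)$.

Choose one of the six sets with least value. By symmetry it is $W_0+x$ or $W_0+x+y$. But

$$\chi_{W_0+x}+\chi_W=\chi_{W_0+x+y}+\chi_{W_0+x+z},\qquad \chi_{W_0+x+y}+\chi_{W_0}=\chi_{W_0+x}+\chi_{W_0+y}.$$

In either case (3.1) gives a smaller value among the six, a contradiction. Q.E.D.

We can now prove the main result.

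**Theorem 5.1**: Let $f$ satisfy (C1), and assume at least one of the following:

(a) $f$ satisfies (C2);

(b) neither $M_1$ nor $M_2$ has an $M(K_4)$ minor.

Then an $r$-independent matching $B$ is optimal if and only if $\bar G_B$ has no negative cycle. Moreover, $B\oplus L$ is an $r$-independent matching for every minimal negative cycle $L$.

(Proof)

(I) "if" part: Let $B'$ be any $r$-independent matching. Lemma 4.1 divides $B\oplus B'$ into disjoint exchanges, none of which decreases $f$ at $B$. By (C1), $f(B')\ge f(B)$.

(II) "only if" part: It suffices to prove the last assertion. Let $L$ be a minimal negative cycle. We show that $\partial_1(B\oplus L)\in F_1$; the argument for $V_2$ is symmetric. We may assume that $L$ meets $A_1$.

Deleting the arcs of $A_1$ from $L$ leaves paths $T_j$, $j\in W$. The path $T_j$ runs from a vertex $v_j\in V_1-\partial_1B$ to a vertex $u_j\in\partial_1B$. Both ends are in $V_1$, so the sets $U_j=U(T_j)$ are disjoint exchanges for $B$.

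Define a directed graph $D$ on $W$ by including $(i,j)$ when $(u_i,v_j)\in A_1$, and put

$$(5.4)\qquad g(S)=f\Bigl(B\oplus\bigcup_{j\in S}U_j\Bigr)\qquad(S\subseteq W).$$

Then $g$ satisfies (3.1), and $g(W)<g(\emptyset)$. A non-Hamiltonian cycle of $D$ gives a cycle of $\bar G_B$ on a proper subset of $V(L)$, which is not negative. So Lemma 5.1 applies.

The factors of $D$ correspond to the perfect matchings in the exchange graph of $(\{u_j\},\{v_j\})$, and $L$ supplies one. If it is the only one, Lemma 2.2(i) gives the required independence. Otherwise there are exactly two, forming an odd ring with $k\ge3$ blocks.

Under (b), the two matchings differ along a cycle of length $2k$, and Lemma 2.2(ii) gives the independence.

Under (a), the ring cannot occur. Let $S_1,S_2$ be consecutive blocks and let $S_3=W-S_1-S_2$. Each pairwise union of these sets is the vertex set of a proper packing, so its value is at least $g(\emptyset)$. Condition (C2) then gives $g(W)\ge g(\emptyset)$, a contradiction. Q.E.D.

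The conditions on $f$ cannot be weakened. Say that the criterion is *valid* on an instance if its optimal matchings are exactly the $r$-independent matchings without negative cycles.

**Theorem 5.2**: Let $f$ be any real function on the $r$-subsets of $E$.

(i) The criterion is valid on all instances if and only if $f$ satisfies (C1) and (C2).

(ii) The following are equivalent: validity on all instances without an $M(K_4)$ minor; validity on all ordinary instances; and (C1).

(iii) If $f$ is injective, validity on all ordinary instances implies validity on all instances.

(Proof) Theorem 5.1 gives sufficiency in (i) and (ii).

Suppose that (C1) fails at $X,U_1,U_2$. Arrange $U_1$ and $U_2$ as disjoint even circuits of a bipartite graph, each alternating between $X$ and its complement. Add the other elements of $X$ as isolated arcs, and take free matroids. The auxiliary graph of $X$ has just two cycles, and neither is negative. Yet $X\oplus U_1\oplus U_2$ is a better matching.

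Suppose that (C2) fails at $X,U_1,U_2,U_3$. Arrange the $U_i$ as disjoint alternating paths with ends $a_i,b_i\in V_1$, where $a_i$ is covered by $X$. Add the other elements of $X$ as isolated arcs. Identify $a_1,a_2,a_3$ with a star of $K_4$, and $b_i$ with the edge opposite $a_i$. Let $M_1$ be the direct sum of this $M(K_4)$ and the free matroid on the rest of $V_1$. Let $M_2$ be free.

Both matroids have rank $r$. An $r$-independent matching must therefore cover all vertices outside the six ends, and one end of each path. The covered ends form a tree of $K_4$ exactly when an even number of them are $b_i$'s. So the feasible matchings are $X$ and the three sets $X\oplus U_i\oplus U_j$, and $X$ is optimal. However, $(a_i,b_j)\in A_1$ for all $i\ne j$. Hence a cycle passes through all three paths, and it is negative.

Part (iii) follows from (i), (ii) and Lemma 3.1. Q.E.D.

We next allow valuations. Let both matroids have rank $r$. A *valuation* $\omega_i$ is a real function on the bases of $M_i$ with the following property. For bases $I,J$ and $u\in I-J$, some $v\in J-I$ makes $I-u+v$ and $J+u-v$ bases whose values sum to at most $\omega_i(I)+\omega_i(J)$.

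Give the replacement of $u$ by $v$ at $I$ the length $\omega_i(I-u+v)-\omega_i(I)$. We use the upper-bound and unique-max lemmas of Murota [11], with signs reversed.

- (V1) For bases $I,J$, the difference $\omega_i(J)-\omega_i(I)$ is at least the minimum length of a perfect matching in the exchange graph of $(I-J,J-I)$.
- (V2) If $I$ is a base, $|J|=r$, and this graph has exactly one perfect matching of minimum length, then $J$ is a base and equality holds in (V1).

Put $\omega(B)=\omega_1(\partial_1B)+\omega_2(\partial_2B)$. Let $\ell(L)$ be the total length of the arcs of $L$ in $A_1\cup A_2$.

**Theorem 5.3**: Let $\Phi(X,\tau)$ be nondecreasing in the real variable $\tau$. Suppose that $X\mapsto\Phi(X,\mu(X))$ satisfies (C1) and (C2) for every affine function $\mu$ of $\chi_X$. Then $B$ minimizes $\Phi(B,\omega(B))$ among the $r$-independent matchings if and only if no cycle $L$ of $\bar G_B$ satisfies

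$$(5.5)\qquad \Phi(B\oplus L,\ \omega(B)+\ell(L))<\Phi(B,\omega(B)).$$

(Proof) Given disjoint exchanges for $B$, we can choose $\mu$ with $\mu(B)=\omega(B)$ and with a prescribed change along each exchange. Thus (C1) shows that, if a union of disjoint cycles satisfies (5.5), then so does one of the cycles.

(I) "if" part: In Lemma 4.1 choose perfect matchings of minimum length. If $B'$ is better than $B$, then (V1) and monotonicity show that the union of the cycles satisfies (5.5).

(II) "only if" part: Choose $L$ satisfying (5.5) with the fewest arcs and, subject to this, with $\ell(L)$ least. Form $T_j$ and $D$ as before. The factor supplied by $L$ has minimum length, since a shorter factor would yield a cycle contradicting this choice.

By assignment duality, there are numbers $p_i,q_j$ such that each arc $(i,j)$ of a minimum factor has length $p_i+q_j$. Retain only the arcs of $D$ satisfying this equation. Choose $\mu$ to change by $p_j+q_j+\ell(T_j)$ along $U_j$. Its change along any remaining cycle then equals the length of the corresponding cycle of $\bar G_B$.

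Apply Lemma 5.1 and (C2) to $\Phi(X,\mu(X))$, as in Theorem 5.1. They show that the minimum factor is unique. The same holds on $V_2$. By (V2), $B\oplus L$ is feasible and has valuation $\omega(B)+\ell(L)$, so it is better than $B$. Q.E.D.

Murota's criterion is the case $\Phi(X,\tau)=w(X)+\tau$.

## 6. Primal-Type Algorithms

Under the assumptions of Theorem 5.1, repeated cancellation of a negative cycle with the fewest arcs reaches an optimum in finitely many steps. We now give two cases in which the work is polynomial. Put $m=|A|$ and $n=|V_1|+|V_2|$, and assume that an $r$-independent matching exists.

First let $f$ be separable. We introduce the arcs one at a time, as is customary for additive weights (cf. [1]). For such weights, Cohen-Addad et al. [3] have already carried out the Bellman–Ford method for matroid intersection by comparisons.

### Algorithm for a separable objective

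- 1° Find an $r$-independent matching $B$ by a cardinality algorithm [14]. Set $A'\leftarrow B$.
- 2° If $A'=A$, stop. Otherwise add an arc $e\in A-A'$ to $A'$, and construct $\bar G_B$ for the arc set $A'$.
- 3° Among the cycles through $e$, find $L$ minimizing $f(B\oplus L)$ and, subject to this, the number of arcs.
- 4° If $L$ exists and is negative, set $B\leftarrow B\oplus L$. Return to 2°.

**Theorem 6.1**: For a separable $f$ and arbitrary matroids, the algorithm finds an optimal $r$-independent matching in polynomial time. After step 1°, it uses at most $m-r$ cancellations, $O(mrn)$ independence tests and $O(mr(m+rn))$ comparisons of values of $f$.

(Proof) Assume inductively that $B$ was optimal before $e$ was added. By Theorem 5.1, no cycle avoiding $e$ is negative. Lemma 4.1 and separability show that no matching in the enlarged instance is better than both $B$ and $B\oplus L$. If $L$ does not exist, $B$ remains optimal.

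We must show that $B\oplus L$ is feasible when $L$ is negative. Define $h$ by adding a constant to $f$ on the sets containing $e$. Choose the constant so that the $h$-negative cycles are exactly the cycles through $e$ of least $f$-value.

Of two disjoint exchanges, one avoids $e$. That exchange changes $h$ in the same direction before and after the other is made. So $h$ satisfies (C1) and, by Lemma 3.1, (C2). Since $L$ is an $h$-negative cycle with the fewest arcs, Theorem 5.1 gives feasibility.

For step 3°, delete $e$ and run the Bellman–Ford method from its head. Compare paths $P$ by $f(B\oplus P)$. Discard non-elementary extensions, and replace a stored path only on strict improvement. We claim that after round $k$ each stored path is best among the elementary paths to its end with at most $k$ arcs.

Let such a path $P$ end with $(u,v)$, and let $P'$ be the path stored at $u$ after round $k-1$. By induction and separability, $P'+(u,v)$ is no worse than $P$. If it is not elementary, it consists of a path to $v$ and an arc-disjoint cycle, which is not negative. By separability that path is no worse than $P$, and it has fewer than $k$ arcs. This proves the claim.

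Elementary paths have $O(r)$ arcs, and $\bar G_B$ has at most $m+rn$ arcs. The bounds follow. Q.E.D.

Our second application uses case (b) of Theorem 5.1. Hörsch et al. [6] solve the following weighted problem exactly in special cases, by means of shortest cycles of nonzero label.

**Theorem 6.2**: Suppose that neither matroid has an $M(K_4)$ minor. Let $w$ be real arc weights, let $\psi$ be labels in any abelian group, and fix a label $\gamma$. We can find a minimum-weight $r$-independent matching with label different from $\gamma$, or show that none exists. This takes polynomially many independence tests, arithmetic operations, and group operations including equality tests.

(Proof) Find a minimum-weight $r$-independent matching $B$. We may assume that $\psi(B)=\gamma$. Define the length and label of a cycle as the changes in $w$ and $\psi$ along it. All cycles have nonnegative length.

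If all cycles have label zero, Lemma 4.1 shows that there is no solution. Otherwise choose a cycle $L$ of nonzero label with least length and then the fewest arcs. By Lemma 4.1, every solution has weight at least $\beta=w(B\oplus L)$.

Call $X$ *marked* if $\psi(X)\ne\gamma$ and $w(X)\le\beta$. Let $f=w$ on unmarked sets, and give all marked sets one value smaller than every weight of an $r$-set.

Suppose that (3.1) fails. Then $P,R,S$ are unmarked, and $w(P)\le w(R),w(S)\le w(Q)$. So $Q$ must be marked. Hence $P,R,S$ have weight at most $\beta$, and therefore label $\gamma$. This gives $\psi(Q)=\gamma$, a contradiction. Thus $f$ satisfies (C1). Since $L$ is an $f$-negative cycle with the fewest arcs, $B\oplus L$ is feasible by Theorem 5.1.

To find $L$, consider walks with given ends and exactly $k\le n$ arcs. Keep a shortest one, and a shortest one with a different label. A shortest walk avoiding any prescribed label can be taken from these two, so they are computable by recursion on $k$. Among the resulting closed walks of nonzero label, choose one of least length and then the fewest arcs. It is elementary, because it decomposes into cycles of nonnegative length, one of which has nonzero label. Q.E.D.

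**Remark 1**: Case (b) includes transversal matroids, gammoids and, more generally, base-orderable matroids [13]. It cannot be extended to a larger minor-closed class. In the second construction of Theorem 5.2, take $r=3$ and $|U_i|=2$, so that $M_1=M(K_4)$. Take $f$ from Example 3, with labels modulo two, $\gamma=\psi(X)$, and each $U_i$ changing the label. Then (C1) holds and the criterion fails.

**Remark 2**: For a general function satisfying (C1) and (C2) and given by comparisons, we do not know whether a negative cycle can be found in polynomial time.
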